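# An Exact Criterion for Uniqueness of Optimal Controls Under All Arrival Delays in Hybrid Networks with Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the control of service times in hybrid manufacturing systems whose $N$ operations form an acyclic network and start as soon as they are enabled. Each operation has a strictly convex service cost and a convex departure cost. Neither needs to be monotone, but late completion of the final operations is penalized. For a single server with decreasing service costs, Cassandras, Pepyne, and Wardi proved that the optimal control is unique although the problem is nonconvex. We replace monotonicity by a condition that is checked by solving fewer than $2N$ convex programs. It guarantees a single local minimum for the given arrival times and for every delay of them. When the costs are differentiable and the service times range over open intervals, the condition is also necessary: if it fails, delaying the arrivals of some operations produces two optimal controls. For a single server with strictly convex due-date costs, the condition takes an explicit form and, whether or not it holds, uniqueness fails for at most $N-1$ common shifts of the arrival times. In networks, deciding whether one given arrival vector has several optimal controls is NP-hard.

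*Index Terms*—Hybrid system, max-plus dynamics, nonconvex optimization, optimal control, uniqueness.

## I. INTRODUCTION

A hybrid model of a manufacturing system has two layers. A differential equation describes how a part changes while it is being processed, and a max-plus recursion determines when each operation starts and ends. The layers meet in the service times, which affect both the cost of processing and the punctuality of delivery. When early delivery is penalized along with late delivery, the total cost is a nonsmooth and nonconvex function of the service times. It is then unclear whether the optimal control is unique, or whether a locally optimal control is globally optimal.

Following the model of [13], Cassandras, Pepyne, and Wardi [2, Theorem 5.1] proved uniqueness for a single server with smooth, strictly convex costs, under the assumption that the cost of service *decreases* on the whole positive axis. Their analysis underlies decomposition algorithms such as [3]. Gokbayrak and Selvi [9] obtained an equivalent convex program for flow shops and proved uniqueness under strict convexity. Mixed lines and multistage systems with deadlines are treated in [10] and [11], and an exact convex relaxation for max-plus predictive control is given in [5]. These results rely on monotone service costs or monotone departure costs. Nonmonotone costs have been studied in scheduling models where idle time may be inserted at will [4], [8]. That freedom makes the problem convex and brings it within reach of methods such as [1].

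In many processes, however, an operation can last too long: a strip is overheated, energy is wasted, or a line reaches its lowest speed. If such an operation has a due date and must start when enabled, neither monotonicity property is available, and uniqueness can fail with just two jobs. To our knowledge, no condition that is both necessary and sufficient has been given for this setting, even for a single server.

This paper makes three contributions, all for separable costs with strictly convex service terms and convex departure terms. First, for an arbitrary acyclic network, we give a convex test which ensures that there is exactly one local minimum, for the given arrival vector and every later one. The test is vacuous under the assumptions of [2]. It also applies to problems that are convex neither in the service times nor in the departure times. Second, for smooth costs, we show that the test is *necessary* for uniqueness of the global optimum under all delays, where the arrival time of any operation may be delayed. Third, we examine uniqueness at individual arrival vectors. For a single server with strictly convex due-date costs, it fails for at most $N-1$ common shifts of the arrivals. For networks, detecting its failure is NP-hard.

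Several of our tools are standard. Relaxing the "max" to an inequality is the approach of [5] and [9]. Lemma 3.2 is a form of the translation submodularity of $L^\natural$-convex functions [12], and comparison of minimizers through lattice inequalities is due to Topkis [14]. The counting argument in Theorem 5.2 parallels the one for parametric minimum cuts [6]. We prove the versions that we need.

Section II states the problem and gives an example. Section III develops comparison properties of a convex relaxation. Section IV introduces the test and proves the main result, Theorem 4.2. Section V treats single-stage systems and assembly networks, and Section VI concludes.

## II. PROBLEM FORMULATION

Consider operations $i=1,\ldots,N$. During operation $i$, a physical state evolves according to $\dot z_i=g_i(z_i,u_i)$ until it reaches a target set, which takes time $s_i(u_i)$. We take $s_i(\cdot)$ to be continuous and strictly monotone (it is linear in [2, Theorem 5.1]), so the service time $s_i$ itself can serve as the control. All assumptions below refer to costs expressed in terms of $s_i$.

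Operation $i$ has a set of predecessors $P(i)\subseteq\{1,\ldots,i-1\}$. It also has an *arrival time* $b_i$, at which its external input (a job, a tool, or an operator) becomes available. Its departure time is

$$x_i=T_i(b,x)+s_i,\qquad T_i(b,x)=\max\big(\{b_i\}\cup\{x_j: j\in P(i)\}\big). \tag{1}$$

An operation is *initial* if it has no predecessor and *final* if it has no successor. The choice $P(i)=\{i-1\}$ gives the single server of [2]. Flow shops, job shops with prescribed processing orders, and assembly systems are also of this form. An operation with no external input is assigned an arrival time too early to matter.

For fixed $b$, the map from the *sample path* $x$ to the service times

$$S_i(b,x)=x_i-T_i(b,x)$$

is a homeomorphism of $\mathbb R^N$, whose inverse is given by (1). Local and global optimality may therefore be discussed in terms of $x$, and the problem is

$$\min_{x\in\mathbb R^N}\; J_b(x)=\sum_{i=1}^N\big[\theta_i(S_i(b,x))+\psi_i(x_i)\big]. \tag{2}$$

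Inadmissible service times have cost $+\infty$. A local minimizer is always understood to have finite cost.

*Assumption* **A1**: Each $\theta_i:\mathbb R\to[0,\infty]$ is lower semicontinuous. Its domain $\{\theta_i<\infty\}$ is a nonempty interval in $[0,\infty)$, on which $\theta_i$ is strictly convex.

*Assumption* **A2**: Each $\psi_i:\mathbb R\to\mathbb R$ is convex and is nondecreasing on some half-line $[c,\infty)$. If $i$ is final, then $\psi_i(t)\to\infty$ as $t\to\infty$.

These assumptions allow bounded or fixed service times, piecewise linear earliness–tardiness costs, and $\psi_i=0$ at intermediate operations. The next assumption is needed only for necessity.

*Assumption* **A3**: Each $\theta_i$ has an open domain and is differentiable there. Each $\psi_i$ is differentiable.

Vector inequalities, the minimum $\wedge$, and the maximum $\vee$ are taken componentwise, and $x+\eta$ means that the scalar $\eta$ is added to every component. We write $a$ for the nominal arrival vector and call any $b\ge a$ a *delay* of $a$.

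*Example:* Define

$$\gamma(s)=(s-2)^2+\frac{\max(1-s,0)^2}{s}\quad (s>0),\qquad \gamma(s)=\infty\quad(s\le0). \tag{3}$$

This function meets the requirements of **A1** and **A3**. For all $t$ and $d$,

$$2\gamma(s)+2(t+s-d)^2\ge (t+2-d)^2, \tag{4}$$

with equality exactly when $s=(d+2-t)/2\ge1$.

Take two jobs on one server, with $\theta_1=\gamma$, $\psi_1=0$, $\theta_2=2\gamma$, and $\psi_2(t)=2(t-10)^2$. By (4), the least cost for a given $x_1$ is at least

$$(x_1-a_1-2)^2+(\max(x_1,a_2)-8)^2, \tag{5}$$

with equality when $x_1\ge a_1+1$ and $\max(x_1,a_2)\le10$.

For $a=(0,\,8-3\sqrt2)$, both $x_1=2$ and $x_1=5$ are optimal, with cost $18$. In the second solution, job 1 is prolonged in order to keep job 2 from starting. For $a=(6,\,7.5)$, expression (5) has a concave corner at $x_1=7.5$, so the cost is convex neither in $s$ nor in $x$. We will see that it nevertheless has a single local minimizer, and that this remains true under every delay.

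## III. PROPERTIES OF A RELAXED PROBLEM

### A. Splitting the Cost

*Definition 1:* The *ideal service time* $\sigma_i$ is the minimizer of $\theta_i$, with $\sigma_i=\infty$ if there is none. The *due date* $\delta_i\in[-\infty,\infty)$ is the infimum of all $c$ such that $\psi_i$ is nondecreasing on $[c,\infty)$. The set of noninitial operations with $\sigma_i<\infty$ is denoted by $E$.

By convexity, $\psi_i$ is strictly decreasing up to $\delta_i$ and nondecreasing afterward. If $\sigma_i=\infty$, then $\theta_i$ is nonincreasing on $\mathbb R$, since otherwise it would tend to infinity and attain its minimum.

For $i\in E$, set

$$\bar\theta_i(s)=\theta_i(s\wedge\sigma_i),\qquad h_i(s)=\theta_i(s\vee\sigma_i)-\theta_i(\sigma_i).$$

For $i\notin E$, set $\bar\theta_i=\theta_i$. All these functions are convex and lower semicontinuous. Moreover, $\bar\theta_i$ is nonincreasing for every noninitial $i$, while $h_i$ is nondecreasing and vanishes on $(-\infty,\sigma_i]$. We have $J_b=F_b+H_b$, where

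$$F_b(x)=\sum_{i=1}^N\big[\bar\theta_i(S_i(b,x))+\psi_i(x_i)\big],\qquad H_b(x)=\sum_{i\in E}h_i(S_i(b,x)). \tag{6}$$

The *relaxed cost* $F_b$ would apply if noninitial operations could be postponed. An operation allotted more than $\sigma_i$ time units would then wait first and work for exactly $\sigma_i$.

*Definition 2:* A *selection* $\pi$ chooses one argument of each maximum in (1). The chosen argument, either $b_i$ or some $x_j$, is denoted by $T_i^\pi(b,x)$. The selection is *active* at $(b,x)$ if $T_i^\pi(b,x)=T_i(b,x)$ for all $i$.

Put

$$J_b^\pi(x)=F_b(x)+\sum_{i\in E}h_i\big(x_i-T_i^\pi(b,x)\big).$$

Then

$$F_b\le J_b\le J_b^\pi, \tag{7}$$

and the second inequality is an equality wherever $T_i^\pi=T_i$ for all $i\in E$.

*Lemma 3.1:* Under **A1** and **A2**, the following hold.

1) $F_b$ and $J_b^\pi$ are convex.
2) $F_b(x)$ and $J_b(x)$ are lower semicontinuous in $(b,x)$. Their sublevel sets in $x$ are bounded, uniformly for $b$ in a bounded set. In particular, their minima are attained.
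3) Every local minimizer of $J_b$ is strict.

*Proof:* For noninitial $i$, $S_i(b,\cdot)$ is concave and $\bar\theta_i$ is convex and nonincreasing. For initial $i$, $S_i(b,\cdot)$ is affine. Each $x_i-T_i^\pi(b,x)$ is also affine. This proves 1).

Lower semicontinuity follows from the continuity of $S_i$. If $F_b(x)<\infty$, then all $S_i(b,x)\ge0$, so $x_i\ge b_i$ and $x_i\ge x_j$ for $j\in P(i)$. Each $\psi_i$ is bounded below on every half-line $[c,\infty)$. A bound on $F_b(x)$ therefore bounds the final departure times, by **A2**, and these bound the others. Together with (7), this proves 2).

The set of $x$ at which a given selection is active is a closed convex polyhedron. On it, $S(b,\cdot)$ is affine and injective, so $J_b$ is strictly convex where finite. A local minimizer $y$ is thus the only minimizer of $J_b$ on each such polyhedron containing $y$. These finitely many polyhedra cover a neighborhood of $y$, which proves 3). ∎

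### B. Comparison Properties

Call a pair of numbers a *contraction* of $(u,v)$ if both lie between $u$ and $v$ and their sum is $u+v$. For a convex function $f$, passing to a contraction does not increase $f(u)+f(v)$.

For $\eta\ge0$, the pair $\big(u\wedge(v+\eta),\,(u-\eta)\vee v\big)$ is a contraction of $(u,v)$. Likewise,

$$\Big([u\wedge(v+\eta)]-[t\wedge(t'+\eta)],\;\;[(u-\eta)\vee v]-[(t-\eta)\vee t']\Big) \tag{8}$$

is a contraction of $(u-t,\,v-t')$. Indeed, the sums agree, and a difference of two minima, or of two maxima, lies between the differences of the corresponding arguments.

*Lemma 3.2:* Assume **A1** and **A2**. Let $b\le b'$ and $\eta\ge0$. For $x,y\in\mathbb R^N$, put $p=x\wedge(y+\eta)$ and $q=(x-\eta)\vee y$. Then

$$F_b(p)+F_{b'}(q)\le F_b(x)+F_{b'}(y), \tag{9}$$

and the same inequality holds with $J^\pi$ in place of $F$. In addition, $S_i(b',q)$ lies between $S_i(b,x)$ and $S_i(b',y)$ for every $i$.

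*Proof:* The terms $\psi_i$ satisfy the inequality because $(p_i,q_i)$ is a contraction of $(x_i,y_i)$. Let $t=T_i(b,x)$ and $t'=T_i(b',y)$. Since $b=b\wedge(b'+\eta)$ and $b'=(b-\eta)\vee b'$,

$$T_i(b',q)=(t-\eta)\vee t',\qquad T_i(b,p)\le t\wedge(t'+\eta),$$

with equality in the second relation if $i$ is initial.

Take $u=x_i$ and $v=y_i$ in (8). The second entry is $S_i(b',q)$, which proves the last assertion. The first entry is at most $S_i(b,p)$, with equality for initial $i$. Since $\bar\theta_i$ is convex, and is nonincreasing for noninitial $i$, we obtain (9). For $T_i^\pi$, both displayed relations are equalities, so (8) also applies to the terms $h_i$ in $J^\pi$. ∎

Let $\ell\in[-\infty,\infty)^N$ be such that $F_b$ is finite somewhere on $\{x\ge\ell\}$. The minimizers of $F_b$ on this set form a nonempty compact set, which is closed under $\wedge$ by (9) with $\eta=0$ and $b'=b$. The minimizer with the smallest sum of components therefore lies below all the others.

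*Definition 3:* The least minimizer of $F_b$ on $\{x\ge\ell\}$ is denoted by $X(b,\ell)$, or by $\bar x(b)$ when there is no constraint. A vector $y$ is an *upper path* for $b$ if $F_b(y)<\infty$ and $F_b(z)\ge F_b(y)$ for all $z\ge y$.

Every $X(b,\ell)$ is an upper path for $b$.

*Lemma 3.3:* Assume **A1** and **A2**, and let $x=X(b,\ell)$.

1) If $y$ is an upper path for some $b'\ge b$, and $\ell\le y+\eta$ with $\eta\ge0$, then $x\le y+\eta$.
2) If $i\in E$ and $S_i(b,x)>\sigma_i$, then $x_i\le\max(\ell_i,\delta_i)$.

*Proof:* In (9) we have $q\ge y$, so $F_{b'}(q)\ge F_{b'}(y)$ and hence $F_b(p)\le F_b(x)$. Since $\ell\le p\le x$ and $x$ is the least minimizer, $p=x$. This gives 1).

If 2) failed, we could decrease $x_i$ slightly without violating the constraint. The term $\bar\theta_i$ would be unchanged and $\psi_i$ would not increase. The terms $\bar\theta_j$ of the successors would not increase either. This would give a smaller minimizer. ∎

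## IV. NECESSARY AND SUFFICIENT CONDITIONS FOR UNIQUENESS

For each $i\in E$ with $\delta_i>-\infty$, let $x^{(i)}$ be the least solution of the convex *test problem*

$$\min_x F_a(x)\quad\text{subject to}\quad x_i\ge\delta_i. \tag{10}$$

This problem has points of finite cost because $\bar\theta_i$ is finite on $[\sigma_i,\infty)$.

*Condition* **U** *(at $a$):* For every $i\in E$ with $\delta_i>-\infty$,

$$S_i\big(a,x^{(i)}\big)\le\sigma_i. \tag{11}$$

In words, when operation $i$ alone is forbidden to finish early, the relaxed solution does not postpone its start. Each $x^{(i)}$ is found by solving (10) and then minimizing $\sum_jx_j$ over its solutions. Thus **U** is decided by at most $2(N-1)$ convex programs, all posed at the nominal vector $a$.

### A. Sufficiency

We first show that the test at $a$ controls every delay of $a$.

*Lemma 4.1:* Assume **A1**, **A2**, and **U**. Let $y$ be an upper path for some $b\ge a$. If $i\in E$ and $y_i\le\delta_i$, then $S_i(b,y)\le\sigma_i$.

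*Proof:* Put $\eta=\delta_i-y_i\ge0$. Part 1) of Lemma 3.3, applied to (10), gives $x^{(i)}\le y+\eta$. By (11),

$$T_i(b,y)+\eta\ge T_i\big(a,x^{(i)}\big)\ge x^{(i)}_i-\sigma_i\ge\delta_i-\sigma_i.$$

Hence $T_i(b,y)\ge y_i-\sigma_i$. ∎

The next lemma allows us to improve the relaxed cost of a sample path without increasing the remainder $H_b$.

*Lemma 4.2:* Assume **A1**, **A2**, and **U**. Let $b\ge a$, $F_b(y)<\infty$, $\epsilon\ge0$, and $x=X(b,y-\epsilon)$. Then

$$S_i(b,x)\le\max\{\sigma_i,S_i(b,y)\}\qquad\text{for all } i\in E. \tag{12}$$

Consequently, $J_b(x)\le J_b(y)$.

*Proof:* Suppose $S_i(b,x)>\sigma_i$. Since $x$ is an upper path, Lemma 4.1 gives $x_i>\delta_i$. Part 2) of Lemma 3.3 then forces $x_i=y_i-\epsilon$. From $x\ge y-\epsilon$ we get $T_i(b,x)\ge T_i(b,y)-\epsilon$, so $S_i(b,x)\le S_i(b,y)$. This proves (12), which implies $H_b(x)\le H_b(y)$. Finally, $F_b(x)\le F_b(y)$ because $y$ satisfies the constraint defining $x$. ∎

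*Theorem 4.1:* Under **A1** and **A2**, suppose that **U** holds at $a$. Then, for every $b\ge a$, the only local minimizer of $J_b$ is $\bar x(b)$. In particular, the optimal control is unique and is obtained by convex programming.

*Proof:* A global minimizer exists by Lemma 3.1. It therefore suffices to show that every local minimizer $y$ equals $\bar x(b)$. Recall that $y$ is a strict local minimizer.

We first show that $y$ is an upper path. Let $x=X(b,y)$, and suppose that $m=\max_i(x_i-y_i)>0$. For $0\le\eta<m$, put $q^\eta=(x-\eta)\vee y$. The vector $x\wedge(y+\eta)$ lies above $y$, so its relaxed cost is at least $F_b(x)$. Inequality (9) with $b'=b$ now gives

$$F_b(q^\eta)\le F_b(y).$$

By Lemma 3.2, $S_i(b,q^\eta)$ lies between $S_i(b,x)$ and $S_i(b,y)$. Using (12) with $\epsilon=0$, we obtain $H_b(q^\eta)\le H_b(y)$. Thus $J_b(q^\eta)\le J_b(y)$, while $\|q^\eta-y\|_\infty=m-\eta$ is positive and arbitrarily small. This contradicts strictness. Hence $x=y$, and $y$ is an upper path.

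Next, let $x^\epsilon=X(b,y-\epsilon)$ for $\epsilon>0$. Part 1) of Lemma 3.3 gives $y-\epsilon\le x^\epsilon\le y$, and Lemma 4.2 gives $J_b(x^\epsilon)\le J_b(y)$. By strictness, $x^\epsilon=y$ for small $\epsilon$. So $y$ minimizes the convex function $F_b$ on a neighborhood of $y$, and therefore globally.

It follows that $\bar x(b)\le y$ and that the segment between these two points consists of minimizers of $F_b$. If the points were distinct, this segment would contain a minimizer in $\{x\ge y-\epsilon\}$ lying below $y$ and different from it. That is impossible because $y=x^\epsilon$ is least. ∎

*Corollary 4.1:* Under **A1** and **A2**, the conclusion of Theorem 4.1 holds if $a_i+\sigma_i\ge\delta_i$ for every noninitial operation $i$.

*Proof:* If (11) failed, then $x_i^{(i)}>a_i+\sigma_i\ge\delta_i$, contrary to part 2) of Lemma 3.3. ∎

*Remark 4.1:* Under the assumptions of [2, Theorem 5.1], **A1** and **A2** hold and every $\sigma_i$ is infinite, so that theorem is a special case of Corollary 4.1. Nondecreasing departure costs give $\delta_i=-\infty$ and are covered as well. The two kinds of operations may be mixed freely in any acyclic network.

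### B. Necessity

We now start from uniqueness and work back to **U**. The first step shows that uniqueness forces the optimal sample path to depend monotonically on the arrivals.

*Lemma 4.3:* Assume **A1** and **A2**, and suppose that $J_b$ has a unique global minimizer $x^*(b)$ for every $b\ge a$. Then $x^*(\cdot)$ is continuous and nondecreasing on $\{b\ge a\}$.

*Proof:* Let $b^n\to b$. Applying the optimal service times for $b$ under the arrivals $b^n$ shows that

$$\limsup_n J_{b^n}(x^*(b^n))\le J_b(x^*(b)).$$

By part 2) of Lemma 3.1, the sequence $x^*(b^n)$ is bounded and each of its limit points minimizes $J_b$. Uniqueness gives continuity.

Let $a\le b\le b'$, $x=x^*(b)$, and $y=x^*(b')$. Suppose first that one selection $\pi$ is active at both $(b,x)$ and $(b',y)$. By (7) and Lemma 3.2,

$$J_b(x\wedge y)+J_{b'}(x\vee y)\le J_b^\pi(x)+J^\pi_{b'}(y)=J_b(x)+J_{b'}(y).$$

Hence $x\wedge y$ minimizes $J_b$, and $x\le y$ by uniqueness.

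In general, let $b(r)=b+r(b'-b)$, and let $C_\pi$ be the set of $r\in[0,1]$ for which $\pi$ is active at $(b(r),x^*(b(r)))$. These finitely many sets are closed and cover $[0,1]$, and $x^*(b(r))$ is nondecreasing on each of them. Given $r<1$, some $C_\pi$ contains a sequence strictly decreasing to $r$, and hence contains $r$. We may then pass from $r$ to $\max C_\pi>r$ without decreasing $x^*$. No selection can be used twice in this way, so we reach $1$ from $0$ in finitely many steps. ∎

We can now prove the main result. When a test fails, we will adjust the arrivals until the optimal sample path lies on a concave corner of the cost, where no minimum can occur.

*Theorem 4.2:* Under **A1–A3**, for any acyclic network and any arrival vector $a$, the following are equivalent.

1) Condition **U** holds at $a$.
2) For every $b\ge a$, problem (2) has exactly one local minimizer.
3) For every $b\ge a$, the optimal control is unique.

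*Proof:* Theorem 4.1 gives 1) ⇒ 2), and the existence of a global minimizer gives 2) ⇒ 3). Assume 3), and suppose that (11) fails for some $i$. Write $x=x^{(i)}$, so that $x_i\ge\delta_i$ and $T_i(a,x)<x_i-\sigma_i$.

*Step 1 (Two delays of $a$).* Define

$$b^1_j=\begin{cases}\max\{T_j(a,x),\,x_j-\sigma_j\},& j\in E,\\ T_j(a,x),& j\notin E.\end{cases}$$

Choose a number $\beta$, different from every component of $b^1$, such that

$$T_i(a,x)<\beta<x_i-\sigma_i. \tag{13}$$

Let $b^2$ be $b^1$ with its $i$th component replaced by $\beta$. Then $a\le b^2\le b^1$.

Let $b$ denote either $b^1$ or $b^2$. Since $b\ge a$ and the two vectors agree at initial operations, $F_b\ge F_a$. Also, $F_b(x)=F_a(x)$: we have $T_j(b,x)=b_j$, and any service time shortened by the change from $a$ to $b$ belongs to some $j\in E$ and remains at least $\sigma_j$.

Let $z$ minimize $F_b$. Every successor $j$ of $i$ satisfies $b_j\ge x_i\ge\delta_i$. If $z_i<\delta_i$, raising $z_i$ to $\delta_i$ would therefore leave all start times unchanged. It would strictly reduce $\psi_i$ without increasing $\bar\theta_i$. Hence $z_i\ge\delta_i$, so $z$ is feasible in (10), and

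$$F_a(x)\le F_a(z)\le F_b(z)\le F_b(x)=F_a(x).$$

Thus $x$ minimizes $F_b$ and $z$ solves (10), which implies $z\ge x$. We have shown that

$$\bar x(b^1)=\bar x(b^2)=x. \tag{14}$$

Since $H_{b^1}(x)=0$, it follows from (7) that $x^*(b^1)=x$.

*Step 2 (Operation $i$ exceeds its ideal service time).* Let $y=x^*(b^2)$. Lemma 4.3 gives $y\le x$. Consequently,

$$\max_{j\in P(i)}y_j<\beta,\qquad S_j(b^2,y)\le x_j-b_j^1\le\sigma_j\quad\text{for } j\in E\setminus\{i\}.$$

In particular, $S_i(b^2,y)=y_i-\beta$. We claim that

$$y_i-\beta>\sigma_i. \tag{15}$$

Otherwise, $S_j(b^2,y)\le\sigma_j$ for all $j\in E$. By **A3**, $\theta_j'(\sigma_j)=0$ for these $j$. Since $S_j$ is Lipschitz, $H_{b^2}(z)=o(\|z-y\|)$ as $z\to y$. For any $z$ of finite relaxed cost and $r\downarrow0$, convexity and the optimality of $y$ give

$$r\,[F_{b^2}(z)-F_{b^2}(y)]\ge F_{b^2}(y+r(z-y))-F_{b^2}(y)\ge-o(r).$$

So $y$ minimizes $F_{b^2}$. By (14) and (13), $y_i\ge x_i>\beta+\sigma_i$, a contradiction. This proves (15).

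*Step 3 (Creating a tie).* Fix $k\in P(i)$ and increase the $k$th component of $b^2$. The quantity $\max_{j\in P(i)}x^*_j$ varies continuously, starts below $\beta$, and tends to infinity. Hence there is $c\ge b^2$, differing from $b^2$ only in component $k$, such that $z=x^*(c)$ satisfies

$$\max_{j\in P(i)}z_j=\beta=c_i.$$

Service times are positive under **A1** and **A3**, so $c_k<z_k\le\beta$. By the choice of $\beta$, we thus have $c_j\ne\beta$ for all $j\ne i$. Lemma 4.3 gives $z_i\ge y_i$. By (15) and strict convexity,

$$\theta_i'(z_i-\beta)>0. \tag{16}$$

*Step 4 (A concave corner).* Let $d_j=1$ if $z_j=\beta$, and $d_j=0$ otherwise. Note that $d_i=0$. Consider $z+\epsilon d$ for small $\epsilon$ of either sign.

Let $j\ne i$. If $T_j(c,z)\ne\beta$, this start time does not change. If $T_j(c,z)=\beta$, then $c_j<\beta$ and all the maximizing arguments move together, so the start time becomes $\beta+\epsilon$. In both cases it is affine in $\epsilon$. The start time of operation $i$, on the other hand, becomes $\beta+\max(\epsilon,0)$. By **A3**,

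$$J_c(z+\epsilon d)=\phi(\epsilon)+\theta_i\big(z_i-\beta-\max(\epsilon,0)\big),$$

where $\phi$ is differentiable at $0$. Optimality of $z$ requires $\phi'(0)\le0$ from the left and $\phi'(0)-\theta_i'(z_i-\beta)\ge0$ from the right. These inequalities contradict (16). ∎

*Remark 4.2:* In the example of Section II, $\sigma_2=2$ and $\delta_2=10$. For $a_1\le6$ and $a_2=7.5$, the test problem has the solution $(a_1+2,\,10)$, at cost zero. Thus **U** holds at $(6,\,7.5)$, although the cost is nonconvex and Corollary 4.1 does not apply. For every $a_1<6$ it fails, and some delay has two optimal controls.

*Remark 4.3:* Assumption **A3** cannot simply be omitted from Theorem 4.2. With two jobs whose service times are fixed at $1$, the control is trivially unique, but **U** fails if $a=0$ and $\delta_2>2$.

## V. ANALYSIS OF TWO PROBLEM CLASSES

In this section we make **U** explicit for a single server, and then consider uniqueness at individual arrival vectors. The proofs are collected in the Appendix.

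### A. Single-Stage Systems

*Assumption* **B1**: $P(i)=\{i-1\}$ for $i\ge2$, and each $\psi_i:\mathbb R\to\mathbb R$ is strictly convex and attains its minimum.

Assumption **B1** implies **A2**, also for the system consisting of the first $k$ jobs alone. Let $y_k$ be the optimal departure time of job $k$ in that smaller system, with arrivals $a_1,\ldots,a_k$.

*Theorem 5.1:* Under **A1** and **B1**, Condition **U** holds at $a$ if and only if

$$\max(a_i,y_{i-1})+\sigma_i\ge\delta_i,\qquad i=2,\ldots,N. \tag{17}$$

The inequalities are read in order: $y_{i-1}$ is uniquely defined whenever those preceding the $i$th hold. If **A3** also holds, (17) is necessary and sufficient for uniqueness under every delay of $a$.

*Proof:* See the Appendix.

Thus a job appended to the optimal schedule of its predecessors, and served for its ideal time, must not finish early. Restricting attention to ordered arrival sequences makes no difference here, since replacing each $b_i$ by $\max_{j\le i}b_j$ leaves (1) unchanged for all admissible controls.

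Even when (17) fails, nonuniqueness is exceptional on a single server.

*Theorem 5.2:* Under **A1** and **B1**, for every $a$, the optimal control for the arrival vector $a+\tau$ is unique for all but at most $|E|\le N-1$ real numbers $\tau$. For every $k\ge1$, there is a system with $|E|=k$ that has exactly $k$ exceptional values.

*Proof:* See the Appendix.

The case $E=\emptyset$ again contains [2, Theorem 5.1].

### B. Assembly Networks

In a network, one might hope for a test like **U** that concerns only the nominal arrival vector. The following result is an obstacle to this.

*Theorem 5.3:* Given a network and an arrival vector, it is NP-hard to decide whether there is more than one optimal control. This holds under **A1–A3**, even if each operation has at most two predecessors, all arrival times are $0$ or $4$, and only three fixed cost pairs $(\theta_i,\psi_i)$ are used.

*Proof:* See the Appendix.

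## VI. SUMMARY AND CONCLUSION

For acyclic networks with smooth separable costs satisfying **A1–A3**, we have characterized the arrival vectors for which the optimal control is unique under every delay. This property is equivalent to having a single local minimum under every delay, and it is decided by fewer than $2N$ convex programs. Sufficiency requires no differentiability. The decreasing service costs of [2] form a case in which there is nothing to test.

The necessity proof may delay any operation. For a flow shop in which only first-stage arrivals can change, we have therefore shown only that **U** is sufficient. An exact condition for that setting remains open, as do extensions to hard deadlines and nonseparable costs.

## APPENDIX

*Proof of Theorem 5.1:* Under **B1**, the relaxed cost of the first $k$ jobs is strictly convex. Denote its minimizer by $w^k$. Fix $i\in E$ and let $x=x^{(i)}$, which is now the only solution of (10). We show that (11) fails if and only if

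$$\max(a_i,w^{i-1}_{i-1})+\sigma_i<\delta_i. \tag{18}$$

Suppose that (18) holds. Replace the first $i-1$ components of $x$ by $w^{i-1}$. This minimizes the relaxed cost of those jobs. Since $x_i\ge\delta_i$, it also makes $S_i>\sigma_i$, which minimizes $\bar\theta_i$. All other terms are unchanged. The new vector therefore solves (10) and equals $x$, so (11) fails.

Conversely, suppose that $S_i(a,x)>\sigma_i$. Part 2) of Lemma 3.3 gives $x_i=\delta_i$. The term $\bar\theta_i$ is constant near $x$, so $(x_1,\ldots,x_{i-1})$ locally minimizes the relaxed cost of the first $i-1$ jobs. By convexity it equals $w^{i-1}$, and (18) follows.

Inequality (18) involves only the first $i$ jobs, and (17) is automatic when $\sigma_i=\infty$. Clearly $y_1=w_1^1$. Inductively, if (17) holds for $i=2,\ldots,k$, then **U** holds for the system of the first $k$ jobs. Theorem 4.1 then shows that $y_k$ is unique and equals $w^k_k$. Hence (11) and (17) first fail at the same index, if they fail at all. The last assertion follows from Theorem 4.2. ∎

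*Proof of Theorem 5.2:* Measure time from $\tau$, and put

$$K_\tau(x)=J_{a+\tau}(x+\tau)=\sum_{i=1}^N\big[\theta_i(S_i(a,x))+\psi_i(x_i+\tau)\big].$$

Let $\tau<\tau'$, and let $x$ and $y$ be any minimizers of $K_\tau$ and $K_{\tau'}$, respectively. We claim that $y\le x$.

With at most one predecessor, $T_i(a,\cdot)$ commutes with both $\wedge$ and $\vee$. By (8) with $\eta=0$, replacing $(x,y)$ by $(x\vee y,\,x\wedge y)$ does not increase the combined service costs. The departure costs are unchanged in components with $y_i\le x_i$. In any component with $y_i>x_i$, strict convexity gives

$$\psi_i(y_i+\tau)+\psi_i(x_i+\tau')<\psi_i(x_i+\tau)+\psi_i(y_i+\tau').$$

Such a component would imply $K_\tau(x\vee y)+K_{\tau'}(x\wedge y)<K_\tau(x)+K_{\tau'}(y)$, which is impossible. This proves the claim.

Say that $i\in E$ *switches* at $\tau$ if $K_\tau$ has minimizers $x$ and $x'$ with $x_{i-1}<a_i<x'_{i-1}$. By the claim, each $i$ switches at no more than one value of $\tau$.

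Suppose that no job switches at $\tau$, and let $x$ and $x'$ minimize $K_\tau$. Then one selection $\pi$ gives the correct start times of all jobs in $E$ on both paths. By (7), both $x+\tau$ and $x'+\tau$ minimize $J^\pi_{a+\tau}$, which is strictly convex under **B1**. Hence $x=x'$, and there are at most $|E|$ exceptional values.

For sharpness, take two jobs with $\theta_1(s)=1/s$ on $(0,\infty)$, $\theta_2=\gamma$, $\psi_1(t)=t^2$, and $\psi_2(t)=(t-\delta_2)^2$. Choose $\delta_2$ so large that (17) fails at $a=0$. By Theorem 5.1, some arrival vector $b$ has two optimal controls. Place $k$ copies of this pair in series. In copy $m$, translate the due dates by $mD$ and use the arrivals $b+mD-m$. The resulting system has $|E|=k$.

Because $\theta_1$ is nonincreasing, the cost of any sample path is at least the sum of the costs of its pieces in the isolated copies. Equality holds if each copy ends before the first arrival of the next. For large $D$, this is true of all optimal paths of the isolated copies and all $\tau\in\{1,\ldots,k\}$, by part 2) of Lemma 3.1. Every concatenation of such paths is then optimal. At $\tau=m$, copy $m$ has two optimal paths, so $1,\ldots,k$ are all exceptional. ∎

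*Proof of Theorem 5.3:* Given a graph with $n$ vertices, create the following operations, with $\gamma$ as in (3).

| Operation | Predecessors | Arrival | $\theta$ | $\psi(t)$ |
|---|---|---|---|---|
| $v$, for each vertex $v$ | none | $0$ | $\gamma$ | $0$ |
| $v'$, for each vertex $v$ | $v$ | $4$ | $2\gamma$ | $2(t-10)^2$ |
| $e$, for each edge $e=\{v,w\}$ | $v,w$ | $0$ | $6\gamma$ | $6(t-7)^2$ |

Assumptions **A1–A3** hold. Consider a sample path of finite cost $J$. By (4), operations $v$ and $v'$ together cost at least

$$(x_v-2)^2+(\max(x_v,4)-8)^2=\begin{cases}16+(x_v-2)^2,& x_v<4,\\ 18+2(x_v-5)^2,& x_v\ge4.\end{cases}$$

Similarly, the edge $\{v,w\}$ costs at least $3(\max(x_v,x_w)-5)^2$.

Let $C=\{v:x_v\ge4\}$, let $m$ be the number of edges with no endpoint in $C$, and let $\nu$ be the minimum size of a vertex cover. Since $|C|+m\ge\nu$,

$$J\ge16n+2|C|+3m\ge16n+2\nu+m.$$

The value $16n+2\nu$ requires that $C$ be a minimum vertex cover, that $x_v=5$ on $C$ and $x_v=2$ off $C$, and that equality hold in every use of (4). The last requirement fixes the remaining service times: $3.5$ or $4$ for the operations $v'$, and $2$ for the edges. All are at least $1$, so these choices do attain the value. Optimal controls thus correspond one-to-one to minimum vertex covers, and hence to maximum independent sets.

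Deciding whether a graph $\Gamma$ has an independent set of size $k$, where $1\le k\le|V(\Gamma)|$, is NP-complete [7]. Form a graph with three parts: two copies of $\Gamma$ and a set of $k$ mutually nonadjacent vertices. Join every two vertices that lie in different parts. Each independent set then lies within one part. The new graph therefore has more than one maximum independent set exactly when $\Gamma$ has an independent set of size $k$. Applying the construction above to this graph completes the reduction. ∎
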